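# The Price of Nested Uncertainty Sets in Data-driven Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider distributionally robust optimization over $L_2$-balls of polynomial densities, when each ball must lie inside the one built from fewer samples. Balls centered at the usual series estimator violate this requirement almost surely. We determine what it costs to meet it. Optimality is measured by local minimax coverage, as the initial sample size tends to infinity with the number $D\geqslant2$ of coefficients fixed. Near the uniform density, a simple pursuit rule is exactly optimal. As the effective dimension grows, nesting inflates the radius by an explicit factor, which tends to two for long horizons. For fixed $D$, near the uniform density and over an unbounded horizon, nested balls obey Kolmogorov's integral test with $D$ replaced by $2D-1$. Finally, given variance bounds, we construct nested balls that are valid at all finite sample sizes and whose leading constant is arbitrarily close to the optimal value two.

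## 1 Introduction

In many decision problems, data keep arriving after the first decision has been made. One then wants the guarantees to improve monotonically: a decision certified as robustly feasible today should still be certified tomorrow. This holds when the uncertainty sets are nested. One also wants each set to be a ball, so that the robust problem does not grow with the data.

Mevissen, Ragnoli and Yu [1] ask for both properties. Their definition of a *data-driven* problem requires a decreasing sequence of uncertainty sets. Their reformulation as a polynomial optimization problem uses an $L_2$-ball around a Legendre series estimator. These two choices are incompatible, because the estimator travels an infinite total distance. Intersecting all past balls restores nesting, but the result is no longer a ball. We therefore ask: *how much larger must confidence balls be if they are to be nested, and where should they be centered?*

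The answer comes from a pursuit problem. The center of a nested ball can move only as fast as its radius shrinks, and with this limited speed it must follow a randomly moving estimate. In high dimension, the estimate keeps escaping into new directions. Keeping up with it over a long horizon takes twice the usual radius, or four times the usual number of samples.

Section 2 states the problem, and Section 3 relates it to earlier work. Section 4 contains our results: the optimal rule, the inflation factor, the behavior over long horizons, and a finite-sample guarantee. The lower bounds there are asymptotic in the initial sample size. Section 5 explains why histogram uncertainty sets escape the penalty. Section 6 draws the consequences for robust polynomial optimization.

## 2 Problem statement

Let $\mu$ be the uniform probability measure on $S=[-1,1]^n$. All densities are taken with respect to $\mu$. Fix a degree $d$, and let $\phi:S\to\mathbb R^D$ list the orthonormal Legendre polynomials of total degree $1,\dots,d$. We assume $D=\binom{n+d}{d}-1\geqslant2$, and write $|\cdot|$ for the Euclidean norm.

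The samples $\xi_1,\xi_2,\dots$ are i.i.d. with unknown density $f$. Set
$$\theta=\mathbb E_f\,\phi(\xi),\qquad \Sigma_f=\operatorname{Cov}_f\phi(\xi),\qquad \widehat\theta_N=\frac1N\sum_{i\leqslant N}\phi(\xi_i).$$
The matrix $\Sigma_f$ is nonsingular, since a nonzero polynomial vanishes only on a null set. The projection of $f$ onto polynomials of degree at most $d$ is $1+\langle\theta,\phi\rangle$, and its Legendre estimator is $1+\langle\widehat\theta_N,\phi\rangle$. The uncertainty sets are the $L_2$-balls
$$\mathfrak D(c,r)=\{1+\langle y,\phi\rangle:\ |y-c|\leqslant r\}.$$
As in [1], their elements need not be nonnegative. Observe that
$$\mathfrak D(c',r')\subseteq\mathfrak D(c,r)\iff |c-c'|\leqslant r-r'. \tag{1}$$

**Proposition 2.1.** *Almost surely, there are no $N_0$ and finite radii $r_N$ for which the balls $\mathfrak D(\widehat\theta_N,r_N)$, $N\geqslant N_0$, are nested.*

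Let $(\varepsilon_N)$ be a deterministic nonincreasing sequence, called the *budget*. A *nested rule* outputs nested balls $\mathfrak D(c_N,r_N)$ for $N\geqslant N_0$, where $(c_N,r_N)$ depends only on $\xi_1,\dots,\xi_N$ and $0\leqslant r_N\leqslant\varepsilon_N$. It *covers* if $|\theta-c_N|\leqslant r_N$ at every $N$ in the horizon.

**Example 2.2** (Pursuit rule). Take $r_N=\varepsilon_N$ and $c_{N_0}=\widehat\theta_{N_0}$. Obtain $c_N$ by moving $c_{N-1}$ straight toward $\widehat\theta_N$ by the distance
$$\min\{\varepsilon_{N-1}-\varepsilon_N,\ |\widehat\theta_N-c_{N-1}|\}.$$
The balls are nested by (1), and each step takes $O(D)$ operations.

We compare rules on the horizon $N_0\leqslant N\leqslant TN_0$, with $T>1$. A *profile* is a positive, locally Lipschitz function $\rho$ on $[0,\infty)$ such that $a:=\rho-2\rho'\geqslant0$ almost everywhere. It defines the budget
$$\varepsilon_N=\frac{\rho(\log(N/N_0))}{\sqrt N}.$$
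The condition $a\geqslant0$ says that this budget is nonincreasing.

Fix a reference density $f_0$, with coefficients $\theta_0$ and covariance $\Sigma$. For $u\in\mathbb R^D$ and large $N_0$, let $\mathbb P_u$ denote sampling from the density
$$f_0\cdot\big(1+N_0^{-1/2}\langle\Sigma^{-1}u,\phi-\theta_0\rangle\big),$$
whose coefficient vector is $\theta_0+u/\sqrt{N_0}$. The *asymptotic coverage* of a sequence of rules, one for each $N_0$, is
$$\inf_u\ \liminf_{N_0\to\infty}\ \mathbb P_u(\text{the rule covers}).$$
Let $C^\star(\rho,T)$ be its supremum over all sequences of nested rules. No rule can guarantee asymptotically more than $C^\star$ over a neighborhood of $f_0$.

## 3 Our contribution in context

Sets that cover a parameter at all sample sizes are called confidence sequences [2, 3]. For sub-Gaussian vectors with variance proxy $\Sigma$, Chugg, Wang and Ramdas [4, Theorem 2.3] obtain balls of radius $1.21\sqrt{\operatorname{tr}\Sigma/N}$ plus an iterated-logarithm term. Recent work [5] studies tractable outer approximations of multivariate confidence sequences. In fixed dimension, the admissible radii around the empirical mean are described by Kolmogorov's test [6, §4.12]. None of these results requires the balls to be nested. We know of no earlier bounds on the cost of that requirement.

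In robust optimization, uncertainty sets are updated from data streams in [7]. Nested updates are assumed in [8] to obtain recursive feasibility in predictive control. The movement of points in nested convex sets is studied against an adversary in [9]. A sharp offline bound for enclosing a chain of balls appears in [10], where the extremal centers have orthogonal increments, as our estimates do.

Several of our tools are classical. The principle that a bounded control should push at full speed toward its target is due to Beneš [11] and to Ikeda and Watanabe [12], whose comparison argument we use. Online pursuit of a scalar Brownian motion under an energy cost is studied in [13]. Our finite-sample rule uses iterate averaging [14], the inequality of Klein and Rio [15], and the geometric epochs of [3]. Our contributions are the reduction of nested confidence balls to a pursuit problem and the sharp constants, exponents and integral test that follow.

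## 4 Nested balls of polynomial densities

All proofs are given in Appendix A.

### 4.1 The optimal rule

For the uniform density we have $\Sigma=I$, and the problem can be solved exactly.

**Theorem 4.1.** *Let $f_0\equiv1$. For every profile $\rho$ and every $T>1$, the pursuit rule attains $C^\star(\rho,T)$. Moreover,*
$$C^\star(\rho,T)=\mathbb P\big(|R_{\log T}\,e_1+G|\leqslant\rho(\log T)\big),$$
*where $e_1$ is a unit vector, $G\sim\mathcal N(0,I)$ is independent of $R$, and*
$$dR_s=\frac12\Big(R_s+\frac{D-1}{R_s}-a(s)\Big)ds+d\beta_s,\qquad R_0=0, \tag{2}$$
*for a standard Brownian motion $\beta$.*

The process $R$ is the rescaled lag between the center and the estimator. For constant $\rho$, its drift is negative somewhere exactly when $\rho>2\sqrt{D-1}$. This is the source of the factor two.

### 4.2 The price of nesting

For $T>1$, let $\kappa_T\in(1,2)$ be the unique solution of
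$$\log T=I(\kappa):=\int_0^{\sqrt{\kappa^2-1}}\frac{2z\,dz}{z^2-\kappa z+1}. \tag{3}$$

**Theorem 4.2.** *Fix $T>1$ and $\kappa>0$. Consider a sequence of models $(n,d,f_0)$ whose effective dimension $\operatorname{tr}\Sigma/\|\Sigma\|$ tends to infinity, and the budget $\varepsilon_N=\kappa\sqrt{\operatorname{tr}\Sigma/N}$.*

(i) *If $\kappa<\kappa_T$, then $C^\star\to0$.*

(ii) *If $\kappa>\kappa_T$, then the asymptotic coverage of the pursuit rule tends to $1$.*

(iii) *For the non-nested balls $\mathfrak D(\widehat\theta_N,\varepsilon_N)$, the asymptotic coverage over the whole horizon tends to $1$ if $\kappa>1$ and to $0$ if $\kappa<1$.*

*Finally, $\kappa_T=2-(4\pi^2+o(1))/\log^2T$ as $T\to\infty$.*

*Remark* 1. If $f_-\leqslant f_0\leqslant f_+$ for positive constants $f_\pm$, then $f_-I\preceq\Sigma\preceq f_+I$. The hypothesis then only asks that $D\to\infty$.

*Remark* 2. Nesting multiplies the sample size needed for a given radius by $\kappa_T^2$. Evaluating (3) shows that this factor equals $2$ at $T\approx6.2$ and $3$ at $T\approx369$. It tends to $4$.

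### 4.3 Long horizons

Above the threshold, failures are rare. The next result identifies their exponential rate in every dimension.

**Theorem 4.3.** *Let $f_0\equiv1$, let $\rho\geqslant2\sqrt{D-1}$ be constant, and set*
$$\Delta=\int_{2\sqrt{D-1}}^{\rho}\sqrt{y^2-4(D-1)}\,dy.$$
*Then $1-C^\star(\rho,T)\leqslant2\rho^2e^{-\Delta}(1+\log T)$. If $\log T\geqslant4\rho^2$, then also*
$$1-C^\star(\rho,T)\geqslant\tfrac18\min\{1,\ \rho^{-2}e^{-\Delta}\log T\}.$$

For $\rho=\kappa\sqrt D$ with $\kappa>2$, the exponent $\Delta$ is of order $D$. Coverage then lasts for a horizon that is doubly exponential in $D$. For fixed $D$ and large $\rho$, we have $\Delta\sim\rho^2/2$, the usual Gaussian exponent. In that regime, the price of nesting appears only at second order.

**Theorem 4.4.** *Let $f_0\equiv1$, and let $\rho$ be a nondecreasing profile. Then*
$$\lim_{T\to\infty}C^\star(\rho,T)>0\iff\int_0^\infty\rho(s)^{2D-1}e^{-\rho(s)^2/2}\,ds<\infty.$$

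Kolmogorov's test for balls centered at the estimator has $\rho^D$ in place of $\rho^{2D-1}$. For example, let $\rho(s)^2=2\log s+\lambda\log\log s$ for large $s$. Those balls need $\lambda>D+2$, whereas nested balls need $\lambda>2D+1$.

### 4.4 Finite-sample consistency

We now remove the asymptotics from the upper bound. We center the balls at the average of the past estimates,
$$\bar\theta_N=\frac1N\sum_{j\leqslant N}\widehat\theta_j.$$
Given numbers $\varepsilon_N>0$, set $r_{N_0}=\varepsilon_{N_0}$ and
$$r_N=\min\{\varepsilon_N,\ r_{N-1}-|\bar\theta_N-\bar\theta_{N-1}|\}.$$
The *averaging rule* outputs $\mathfrak D(\bar\theta_N,r_N)$. At the first $N$ with $r_N<0$, it switches to $\mathfrak D(\bar\theta_{N-1},0)$ forever. Its balls are always nested and have radius at most $\varepsilon_N$.

**Theorem 4.5.** *Suppose that $\operatorname{tr}\Sigma_f\leqslant v$, $\|\Sigma_f\|\leqslant\sigma^2$ and $|\phi(\xi)-\theta|\leqslant b$. Let $N_0\geqslant1$ and $\delta,\eta\in(0,1)$. Set $\Lambda_N=\log\big[(2+\log_{1+\eta}(N/N_0))^2/\delta\big]$ and*
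$$\varepsilon_N=2(1+\eta)^{3/2}\,\frac{\sqrt v+\sigma\sqrt{2\Lambda_N}}{\sqrt N}+\frac{16\,b\,\Lambda_N\log(eN)}{\eta N}.$$
*With probability at least $1-\delta$, the averaging rule covers at every $N\geqslant N_0$. If the leading factor $2$ is replaced by a smaller constant, no nested rule has this guarantee in general.*

If $f\leqslant f_+$, one may take $v=f_+D$, $\sigma^2=f_+$ and $b=2\max_S|\phi|$.

## 5 Nested balls of histograms

For univariate uncertainty, [1] uses $\ell_\infty$-balls around the empirical histogram $\widehat p_N\in\mathbb R^K$. Here nesting is free. The following is a form of the familiar running-intersection device.

**Proposition 5.1.** *Let $(\varepsilon_N)$ be nonincreasing, and apply the pursuit rule to each coordinate of $\widehat p_N$ separately. The resulting $\ell_\infty$-balls of radius $\varepsilon_N$ are nested. The one at time $N$ contains $\bigcap_{N_0\leqslant j\leqslant N}\{p:\|p-\widehat p_j\|_\infty\leqslant\varepsilon_j\}$.*

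Intersecting with the simplex preserves both properties. Thus every time-uniform guarantee for histogram balls with nonincreasing radii holds for nested ones with the same radii.

## 6 Application to robust polynomial optimization

Let $h(x,z)$ be a polynomial of degree at most $d$ in $z$. For instance, $d=2$ suffices for the water network objective of [1]. Define the polynomials
$$h_0(x)=\int h(x,z)\,d\mu(z),\qquad\gamma(x)=\int h(x,z)\phi(z)\,d\mu(z).$$
The worst-case expected cost over $\mathfrak D(c_N,r_N)$ is
$$J_N(x)=h_0(x)+\langle c_N,\gamma(x)\rangle+r_N|\gamma(x)|.$$
Introducing one variable $w\geqslant0$ with $w^2=|\gamma(x)|^2$ turns the minimization of $J_N$ over a basic closed semialgebraic set into a polynomial optimization problem. Its size does not depend on $N$, and neither does the size of its semidefinite relaxations [16] of a given order.

As a function of $\gamma$, the difference $J_N-h_0$ is the support function of the ball. Hence $J_{N+1}\leqslant J_N$ holds for all $h$ if and only if the balls are nested. Under the averaging rule, robust optimal values therefore never increase, and a robust constraint $J_N(x)\leqslant0$ stays satisfied once it holds. Under the assumptions of Theorem 4.5, with probability at least $1-\delta$,
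$$0\leqslant J_N(x)-\mathbb E_f\,h(x,\xi)\leqslant2\varepsilon_N|\gamma(x)|\quad\text{for all }h,\ x\text{ and }N\geqslant N_0.$$
Theorem 4.2 gives the smallest radius at which, in its regime, single balls can provide valid bounds that are monotone for every objective.

## 7 Discussion

Nesting has a definite statistical price for Euclidean uncertainty sets. It is a factor approaching two in high dimension over long horizons, and a change of the integral test in fixed dimension. The reduction in Lemma A.1 needs only a locally Gaussian model, so we expect the same behavior for other regular parameters.

Our lower bounds let $N_0\to\infty$ before $D$ or $T$, and we prove exact optimality of pursuit only for isotropic covariance. Three questions remain open: the exact optimal rule for general $\Sigma$, the constant when the degree grows with $N$, and the price when each set may be an intersection of a bounded number of balls.

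## A Proofs

*Proof of Proposition 2.1.* We have $|\widehat\theta_N-\widehat\theta_{N-1}|=|\phi(\xi_N)-\widehat\theta_{N-1}|/N$. By the strong law, the averages of the numerators converge to $\mathbb E|\phi(\xi)-\theta|>0$. Kronecker's lemma then gives $\sum_N|\widehat\theta_N-\widehat\theta_{N-1}|=\infty$. By (1), nesting would bound the tail of this series by $r_{N_0}$. $\square$

### A.1 Reduction to a control problem

In Sections A.1–A.3, write $L=\log T$ and $v=\operatorname{tr}\Sigma$. Let $\bar\varepsilon(t)=\rho(\log t)/\sqrt t$, so that $-\bar\varepsilon'(t)=\frac12a(\log t)\,t^{-3/2}$. A *control* is an adapted solution of
$$dZ_s=\tfrac12\big(Z_s-a(s)\nu_s\big)ds+dB_s,\qquad|\nu_s|\leqslant1, \tag{4}$$
where $B$ is a Brownian motion with covariance $\Sigma$. Its *value* is $\mathbb P(|Z_L+G|\leqslant\rho(L))$, where $G\sim\mathcal N(0,\Sigma)$ is independent of $Z_L$.

**Lemma A.1.** (i) *For every sequence of nested rules and every $\eta>0$, some control with $|Z_0|\leqslant\rho(0)+\sqrt{v/\eta}$ has value at least the asymptotic coverage minus $2\eta$.*

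(ii) *For every $u$, the coverage probability of the pursuit rule converges to the value of a control with $Z_0=0$ and $\langle Z_s,\nu_s\rangle=|Z_s|$. This value does not depend on $u$.*

*Proof.* (i): We may assume $r_N=\varepsilon_N$. Indeed, let $c'_N$ pursue $c_N$ as in Example 2.2, starting from $c_{N_0}$. By (1) and induction, $|c'_N-c_N|\leqslant\varepsilon_N-r_N$. So the nested balls $\mathfrak D(c'_N,\varepsilon_N)$ contain the original ones.

For $1\leqslant t\leqslant T$, put
$$X_t=\sqrt{N_0}\,(\widehat\theta_{\lfloor tN_0\rfloor}-\theta_0),\qquad Y_t=\sqrt{N_0}\,(c_{\lfloor tN_0\rfloor}-\theta_0).$$
If $|X_1-Y_1|>\rho(0)+\sqrt{v/\eta}$, replace $Y$ by the constant $X_1$. On this event, the original rule covers only if $|X_1-u|>\sqrt{v/\eta}$. By Chebyshev's inequality, we lose at most $\eta+o(1)$ in coverage.

By (1), $|Y_t-Y_{t'}|\leqslant|\bar\varepsilon(t)-\bar\varepsilon(t')|+o(1)$ uniformly. Together with Donsker's theorem, this makes $(X,Y)$ tight under $\mathbb P_0$, with continuous limits. Pass to a convergent subsequence and keep the same notation for the limit. There, $W_t=tX_t$ is a Brownian motion with covariance $\Sigma$. Its increments after time $t$ are independent of $\mathcal G_t=\sigma(X_{t'},Y_{t'}:t'\leqslant t)$, since independence passes to weak limits. Also $|Y'_t|\leqslant-\bar\varepsilon'(t)$.

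A Taylor expansion shows that the likelihood ratio of $\mathbb P_u$ to $\mathbb P_0$ converges jointly to
$$\exp\big(\langle\Sigma^{-1}u,W_T\rangle-\tfrac T2\langle\Sigma^{-1}u,u\rangle\big).$$
By Le Cam's third lemma [17, §3.10], under $\mathbb P_u$ the same subsequence converges to the law $\mathbb Q_u$ that has this density with respect to the null limit. By the portmanteau theorem, the asymptotic coverage is at most
$$\eta+\inf_u\mathbb Q_u\big(|Y_T-u|\leqslant\bar\varepsilon(T)\big).$$

Let $w$ be the uniform density on a large ball. We bound the infimum by the probability of the same event under $w(u)\,\mathbb Q_u(d\omega)\,du$. Now consider
$$\mathbb Q(du,d\omega)=w(X_1(\omega))\,\mathbb Q_u(d\omega)\,du.$$
Under $\mathbb Q_u$, $X_1$ has the law of $u+G$. Hence $\mathbb Q$ is a probability measure, and its total variation distance from the previous one is at most $\mathbb E\int|w(u)-w(u+G)|\,du$. This is less than $\eta$ if the ball is large enough.

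Under $\mathbb Q$, the conditional law of $u$ given $\mathcal G_t$ is $\mathcal N(X_t,\Sigma/t)$. Given $u$ and $\mathcal G_t$, the process $W$ continues as a Brownian motion with drift $u$. For $t'>t$,
$$t'(X_{t'}-X_t)=(t'-t)(u-X_t)+\big[W_{t'}-W_t-(t'-t)u\big].$$
So $X_{t'}-X_t$ is $\mathcal N(0,(1/t-1/t')\Sigma)$ and independent of $\mathcal G_t$. Define
$$B_s=\int_1^{e^s}\sqrt t\,dX_t,\qquad Z_s=e^{s/2}(X_{e^s}-Y_{e^s}),\qquad G=\sqrt T\,(u-X_T). \tag{5}$$
Then $B$ is a Brownian motion with covariance $\Sigma$, $Z$ solves (4), and $G\sim\mathcal N(0,\Sigma)$ is independent of $\mathcal G_T$. Since $\sqrt T(u-Y_T)=Z_L+G$, part (i) follows.

(ii): Under $\mathbb P_u$, $X_t$ converges in law to $u+W_t/t$, with $W$ a centered Brownian motion of covariance $\Sigma$. By Skorokhod's representation, we may assume uniform convergence. The pursuit paths are relatively compact, and every limit point satisfies $Y_1=X_1$ and $|Y'|\leqslant-\bar\varepsilon'$. On a compact interval where $X\neq Y$, the discrete rule eventually takes full steps, and their directions converge uniformly. Therefore, almost everywhere,
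$$Y'_t\in-\bar\varepsilon'(t)\operatorname{sgn}(X_t-Y_t),$$
where $\operatorname{sgn}$ is the subdifferential of the norm. Since $\operatorname{sgn}$ is monotone, the distance between two solutions is nonincreasing. The solution is thus unique, the pursuit paths converge to it, and $X-Y$ is a nonanticipating function of the increments of $X$.

The process $W_t/t$ has independent increments with covariance $(1/t-1/t')\Sigma$, and $W_T/T$ is independent of its increments on $[1,T]$. So (5) again defines a control, now of the stated form. The boundary of the coverage event has probability zero because $G$ has a density. $\square$

### A.2 Optimality and the factor two

*Proof of Theorem 4.1.* For any control, $V=|Z|^2$ satisfies
$$dV=\big(V-a\langle Z,\nu\rangle+v\big)ds+2\langle Z,dB\rangle. \tag{6}$$
Since $\Sigma=I$, the last term is $2\sqrt V\,d\beta$ for a standard Brownian motion $\beta$. The drift is at least $g_s(V):=V-a(s)\sqrt V+D$, with equality for pursuit. Moreover,
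$$g_s(x)-g_s(x')\leqslant x-x'\quad\text{for }x\geqslant x'.$$

For two processes with diffusion coefficient $2\sqrt{\,\cdot\,}$ driven by the same Brownian motion, the local time of their difference at zero vanishes [18, §IX.3]. Tanaka's formula and Gronwall's lemma then give pathwise uniqueness for
$$dV^\star=g_s(V^\star)\,ds+2\sqrt{V^\star}\,d\beta,\qquad V_0^\star=0.$$
The pursuit control is a weak solution, so a strong solution exists. The same argument gives $\mathbb E(V^\star_s-V_s)_+=0$ for every control with bounded $Z_0$.

The map $r\mapsto\mathbb P(|re_1+G|\leqslant\rho(L))$ is nonincreasing. Hence pursuit has the largest value, and Lemma A.1 shows that it attains $C^\star$. By Girsanov's theorem, $Z$ does not return to the origin when $D\geqslant2$. Itô's formula for $R=\sqrt{V^\star}$ gives (2). $\square$

*Proof of Theorem 4.2.* Take a control from Lemma A.1 with $\eta$ fixed, and put $U=V/v$. Let $g(x)=x-\kappa\sqrt{x_+}+1$. By (6), $U$ has drift at least $g(U)$, with equality for pursuit. Its martingale part $M$ satisfies
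$$d\langle M\rangle\leqslant4U\,(\|\Sigma\|/v)\,ds.$$
The initial value is at most $(\kappa+\eta^{-1/2})^2$, and the drift is at most $U+\kappa\sqrt U+1$. So $\mathbb EU_s$ is bounded on $[0,L]$, uniformly along the sequence of models. Doob's inequality gives $M^*:=\sup_{s\leqslant L}|M_s|\to0$ in probability.

Let $\zeta'=g(\zeta)$ with $\zeta(0)=0$. We have $(U-M)'\geqslant g(U-M)-\omega$, where $\omega=M^*+\kappa\sqrt{M^*}$. Since $g(x)-g(x')\leqslant x-x'$ for $x\geqslant x'$, Gronwall's lemma gives
$$U_L\geqslant\zeta(L)-M^*-\omega e^L.$$
For pursuit, the symmetric upper bound also holds. The variances of $\langle Z_L,G\rangle/v$ and $|G|^2/v$ are $O(\|\Sigma\|/v)$, so
$$|Z_L+G|^2/v=U_L+1+o_{\mathbb P}(1).$$
If $\zeta(L)+1>\kappa^2$, the values of these controls tend to $0$, and $C^\star\to0$ because $\eta$ is arbitrary. If $\zeta(L)+1<\kappa^2$, the value of pursuit tends to $1$.

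It remains to solve the differential equation. There are three cases.

- If $\kappa\leqslant1$, then $\zeta(L)>0\geqslant\kappa^2-1$.
- If $\kappa\geqslant2$, then $g(1)\leqslant0$, so $\zeta\leqslant1<\kappa^2-1$.
- If $1<\kappa<2$, then $g>0$, and $\zeta$ reaches $\kappa^2-1$ at time $\int_0^{\kappa^2-1}dx/g(x)=I(\kappa)$.

The function $I$ is continuous and strictly increasing from $0$ to $\infty$ on $[1,2)$. This proves (i) and (ii). The integrand in (3) has the antiderivative
$$\log(z^2-\kappa z+1)+\frac{2\kappa}{\sqrt{4-\kappa^2}}\arctan\frac{2z-\kappa}{\sqrt{4-\kappa^2}}.$$
Hence $I(\kappa)=4\pi/\sqrt{4-\kappa^2}+O(1)$ as $\kappa\uparrow2$, which gives the expansion of $\kappa_T$.

For (iii), the limiting coverage event is $\{|W_t|^2\leqslant\kappa^2vt\text{ for all }t\in[1,T]\}$. By Doob's inequality, $\sup_{t\leqslant T}\big||W_t|^2/v-t\big|\to0$ in probability. $\square$

### A.3 Long horizons

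Here $\Sigma=I$ and $k=D-1$. The pursuit limit in Lemma A.1(ii) is defined for all $t\geqslant1$. Let $(\mathcal F_s)$ be the filtration of $B$, and let $A_s$ be the event that the ball at time $t=e^s$ contains $u$. These events decrease in $s$, and $C^\star(\rho,e^s)=\mathbb P(A_s)$. By (5),
$$A_s=\{|Z_s+G_s|\leqslant\rho(s)\},\qquad G_s=\int_0^\infty e^{-r/2}\,dB_{s+r}.$$
At a finite stopping time $\tau$, $G_\tau$ is standard normal and independent of $\mathcal F_\tau$. Hence
$$\mathbb P(A_\tau\mid\mathcal F_\tau)\leqslant\tfrac12\quad\text{on }\{R_\tau\geqslant\rho(\tau)\}. \tag{7}$$

For a constant profile $\rho\geqslant2\sqrt k$, the generator of (2) is
$$\mathcal L_\rho F=\frac{(mF')'}{2m},\qquad m(r)=r^ke^{r^2/2-\rho r}.$$
Let $z_\pm=(\rho\pm\sqrt{\rho^2-4k})/2$. The function $m$ increases on $[0,z_-]$, decreases on $[z_-,z_+]$, and increases afterwards. The derivative of $\log(m(z_-)/m(z_+))$ with respect to $\rho$ is $z_+-z_-$, so
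$$m(z_-)/m(z_+)=e^\Delta.$$

Put $M(r)=\int_0^rm$ and $H(r)=2\int_0^rM/m$. Let $\tau_x$ be the time at which $R$ hits $x$. We use two facts:
$$\mathbb E\,H(R_{L\wedge\tau_x})=\mathbb E(L\wedge\tau_x), \tag{8}$$
$$\mathbb E[F(R_L);\,\tau_x>L]\leqslant\frac1{M(x)}\int_0^xFm\quad\text{for nondecreasing }F\geqslant0. \tag{9}$$
The first follows from $\mathcal L_\rho H=1$. For the second, $R$ agrees until $\tau_x$ with the diffusion reflected at $x$. Started at $0$, that diffusion is stochastically smaller than its stationary law $m/M(x)$.

**Lemma A.2.** *Let $\rho\geqslant2\sqrt k$ be constant and $L\geqslant4\rho^2$. Then $\mathbb P(\tau_\rho\leqslant L)\geqslant\frac14\min\{1,L/K\}$ for a number $K=K(\rho)\leqslant\rho^2e^\Delta$. For fixed $D$ and large $\rho$, also $K\leqslant C_D\,\rho^{1-2D}e^{\rho^2/2}$.*

*Proof.* Replace $m$ by $\tilde m(r)=m(r\wedge z_+)$. This sets the drift to zero beyond $z_+$, which lowers it. By comparison, it suffices to treat the modified diffusion, for which (8) and (9) still hold. Let $\tilde M$ and $\tilde H$ be the corresponding functions, and take $K=\tilde H(\rho)$.

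Since $\tilde m$ is unimodal, $\min\{\tilde M(y),\tilde M(\rho)-\tilde M(y)\}\leqslant\rho\,\tilde m(y)$ for $y\leqslant\rho$. By Fubini's theorem,
$$\frac1{\tilde M(\rho)}\int_0^\rho\tilde H\tilde m=2\int_0^\rho\frac{\tilde M(y)\,(\tilde M(\rho)-\tilde M(y))}{\tilde m(y)\,\tilde M(\rho)}\,dy\leqslant2\rho^2.$$
If $p$ is the probability of hitting $\rho$ by time $L$, then (8) and (9) give $pK+2\rho^2\geqslant L(1-p)$. Thus $p\geqslant L/(2(L+K))$, which is the first claim.

For $r\leqslant y$ we have $\tilde m(r)\leqslant e^\Delta\tilde m(y)$. Hence $\tilde M(y)/\tilde m(y)\leqslant ye^\Delta$ and $K\leqslant\rho^2e^\Delta$.

Now let $\rho$ be large, so that $z_-\leqslant1$ and $z_+\geqslant\rho-1$. Since $m(r)\leqslant r^ke^{-\rho r/2}$ for $r\leqslant\rho$, we get $\tilde M(\rho)\leqslant C\rho^{-D}$. On $[\rho/2,\rho]$,
$$1/\tilde m(y)\leqslant(2/\rho)^k\,e^{\rho^2/2}\,e^{-(z_+-y)_+^2/2}.$$
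As $1/\tilde m$ is nondecreasing on $[z_-,\rho]$, it follows that $\int_{z_-}^\rho1/\tilde m\leqslant C\rho^{-k}e^{\rho^2/2}$. The interval $[0,z_-]$ contributes at most $z_-^2\leqslant1$ to $K$. So $K\leqslant C\rho^{-D-k}e^{\rho^2/2}$. $\square$

*Proof of Theorem 4.3.* The lower bound follows from Lemma A.2 and (7). The upper bound is trivial if $\Delta\leqslant1$, because $\rho\geqslant2$. So assume $\Delta>1$.

Let $Q(r)=\mathbb P(|re_1+G|>\rho)$. For $w\in(0,1]$, Chernoff's bound with parameter $(1-w)/2$ gives
$$Q(r)\leqslant w^{-D/2}\exp\Big(-\frac{1-w}2\rho^2+\frac{1-w}{2w}r^2\Big).$$
For $0<r\leqslant z_+$, choose $w=r/z_+$. Since $k\geqslant D/2$,
$$Q(r)\,m(r)\leqslant z_+^k\,w^{k-D/2}\exp\Big(-\frac{\rho^2}2+\frac w2(\rho-z_+)^2\Big)\leqslant m(z_+).$$
By Theorem 4.1, (8) and (9),
$$1-C^\star=\mathbb E\,Q(R_L)\leqslant\frac L{H(z_+)}+\frac{z_+\,m(z_+)}{M(z_+)}.$$

On $[z_-,z_+]$ we have $|(\log m)''|=|1-k/r^2|\leqslant\rho^2$, because $z_-z_+=k$. Within distance $1/\rho$ of either endpoint, $\log m$ therefore differs from its endpoint value by at most $\frac12$. Since $\Delta>1$, the intervals $[z_-,z_-+1/\rho]$ and $[z_+-1/\rho,z_+]$ are disjoint subsets of $[z_-,z_+]$. Integrating over them gives
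$$\frac{M(z_+)}{m(z_+)}\geqslant\frac{e^{\Delta-1/2}}\rho,\qquad H(z_+)\geqslant\frac{2e^{\Delta-1}}{\rho^2}.$$
Hence $1-C^\star\leqslant\rho^2e^{-\Delta}(eL/2+\sqrt e)\leqslant2\rho^2e^{-\Delta}(1+L)$. $\square$

*Proof of Theorem 4.4.* Let $q(x)=x^{2D-1}e^{-x^2/2}$, which decreases for large $x$. Let $A=\bigcap_sA_s$, so that $A\in\mathcal F_\infty$ and $\lim_TC^\star(\rho,T)=\mathbb P(A)$.

*Divergent integral.* Put $\rho_j=\max\{\rho(2^{j+1}),x_0\}$ for a large constant $x_0$. By monotonicity, $\sum_j2^jq(\rho_j)=\infty$. The indices with $2^j<4\rho_j^2$ contribute a finite amount, since $\sum_j2^jq(2^{j/2-1})<\infty$.

On $[2^j,2^{j+1}]$ we have $a(s)\leqslant\rho(s)\leqslant\rho_j$. There, $R$ dominates the solution of (2) with constant parameter $\rho_j$, started from $0$ at time $2^j$ and driven by the same $\beta$. These comparison processes are independent. By Lemma A.2, when $2^j\geqslant4\rho_j^2$, the $j$-th one hits $\rho_j$ with probability at least $c\min\{1,2^jq(\rho_j)\}$.

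By the second Borel–Cantelli lemma, every stopping time $\sigma_i=\inf\{s\geqslant i:R_s\geqslant\rho(s)\}$ is almost surely finite. Now (7) gives $\mathbb P(A\mid\mathcal F_{\sigma_i})\leqslant\frac12$, and Lévy's zero–one law gives $\mathbb P(A)=0$.

*Convergent integral.* In this case $\rho(s)\to\infty$. We first pass to a smaller profile whose speed is eventually monotone. Let $p(s)=\min\{\rho(s/2),\sqrt s\}$. For a large $s_0$, set $a_1=0$ on $[0,s_0)$ and $a_1=p-1/p$ on $[s_0,\infty)$. Define
$$\rho_1(s)=\frac12\int_0^\infty a_1(s+y)\,e^{-y/2}\,dy.$$
This is a profile with $\rho_1-2\rho_1'=a_1$. For $s\geqslant s_0$,
$$\rho_1(s)\leqslant a_1(2s)+O(\sqrt s\,e^{-s/2})\leqslant\rho(s)-(2s)^{-1/2}+O(\sqrt s\,e^{-s/2})\leqslant\rho(s).$$
For $s<s_0$, we have $\rho_1(s)=e^{(s-s_0)/2}\rho_1(s_0)\leqslant\rho(s)$. By its definition, $C^\star$ is monotone in the budget, so it suffices to treat $\rho_1$. From now on, $R$ and $A$ refer to $\rho_1$. Since $q(a_1)\leqslant e\,q(p)$, the integral $\int_{s_0}^\infty q(a_1(s))\,ds$ is finite, and it tends to $0$ as $s_0\to\infty$.

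Next we build a Lyapunov function. For a constant $\alpha>0$, let
$$\psi(z)=\sum_{j\geqslant D}\frac{z^j}{j!},\qquad F_\alpha(r)=\int_0^r\psi(\alpha y)\,y^{-k}e^{-y^2/2}\,dy,\qquad\Psi_\alpha=\frac{F_\alpha}{F_\alpha(\infty)}.$$
Since $(e^{-z}\psi(z))'=e^{-z}z^k/k!$, direct computation gives
$$\mathcal L_\alpha F_\alpha(r)=\frac{\alpha^D}{2\,k!}\,e^{-r^2/2}.$$
For large $\alpha$, integrating over $[\alpha-1,\alpha]$ shows $F_\alpha(\infty)\geqslant c\,\alpha^{-k}e^{\alpha^2/2}$. Hence $\mathcal L_\alpha\Psi_\alpha\leqslant Cq(\alpha)$.

The power series $\psi$ has nonnegative coefficients, so $z\psi'(z)/\psi(z)$ is increasing. The probability densities $\Psi_\alpha'$ therefore have monotone likelihood ratio in $\alpha$, and $\Psi_\alpha(r)$ is nonincreasing in $\alpha$. As $a_1$ is nondecreasing, Itô's formula yields
$$\mathbb E\big[\Psi_{a_1(s)}(R_s)\mid\mathcal F_{s_0}\big]\leqslant\Psi_{a_1(s_0)}(R_{s_0})+C\int_{s_0}^\infty q(a_1(y))\,dy\qquad(s\geqslant s_0).$$
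Choose $s_0$ so that the last term is less than $\frac12$.

On $A^c$, some ball excludes $u$. All later centers lie in that ball, so they stay a positive distance from $u$, while $X_t\to u$. Thus $R_s$ eventually exceeds a positive multiple of $e^{s/2}$. Since $a_1(s)\leqslant\sqrt s$ and $\psi(z)\leqslant e^z$, this forces $\Psi_{a_1(s)}(R_s)\to1$. By Fatou's lemma,
$$\mathbb P(A^c\mid\mathcal F_{s_0})\leqslant\Psi_{a_1(s_0)}(R_{s_0})+\tfrac12.$$
Finally, $Z_{s_0}$ is a nondegenerate Gaussian vector and $\Psi_\alpha(0)=0$. The right-hand side is therefore less than $1$ with positive probability, so $\mathbb P(A)>0$. $\square$

### A.4 Finite samples and histograms

*Proof of Theorem 4.5.* Let $\ell_M=\sum_{N>M}|\bar\theta_N-\bar\theta_{N-1}|$ be the distance that remains to be traveled. Since $\bar\theta_N\to\theta$ almost surely, $|\bar\theta_N-\theta|\leqslant\ell_N$. If $\ell_N\leqslant\varepsilon_N$ for all $N\geqslant N_0$, then induction gives $r_N\geqslant\ell_N$, and the rule covers. It remains to bound $\ell_N$.

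We have
$$\bar\theta_N-\bar\theta_{N-1}=\frac{\widehat\theta_N-\bar\theta_N}{N-1}=\frac1{N(N-1)}\sum_{i=2}^N(i-1)(\widehat\theta_i-\widehat\theta_{i-1}).$$
The increments on the right are centered and uncorrelated, with covariances $\Sigma_f/(i(i-1))$. Hence
$$\operatorname{Cov}(\bar\theta_N-\bar\theta_{N-1})\preceq\Sigma_f/N^3.$$
Since $\sum_{N>M}N^{-3/2}\leqslant2/\sqrt M$, we get $\mathbb E\ell_M\leqslant2\sqrt{v/M}$.

Now write
$$\ell_M=\sup_{|y_N|\leqslant1}\ \sum_{N>M}\langle y_N,\bar\theta_N-\bar\theta_{N-1}\rangle.$$
By Minkowski's inequality, each sum has variance at most $4\sigma^2/M$. Each is also a sum of independent centered terms, one per sample.

To bound these terms, note that sample $i$ has weight $w_{N,i}=N^{-1}\sum_{j=i}^N1/j$ in $\bar\theta_N$, and weight zero if $N<i$. For $N\geqslant i$, the difference $w_{N,i}-w_{N-1,i}$ has the sign of $1-\sum_{j=i}^N1/j$. So the weight is unimodal in $N$. Its total variation after time $M$ is at most $2\log(eM)/M$, and each term is bounded in absolute value by $b_M=2b\log(eM)/M$.

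The Klein–Rio inequality [15, Theorem 1.1] concerns a countable supremum $\ell$ of sums of independent centered terms. If the terms are bounded by $b_M$ in absolute value and the sums have variance at most $V$, then
$$\mathbb P(\ell\geqslant\mathbb E\ell+x)\leqslant\exp\Big(-\frac{x^2}{2V+4b_M\mathbb E\ell+3b_Mx}\Big).$$
We apply it to finite truncations of $\ell_M$, with $y_N$ in a countable dense set, and pass to the limit. Take $x=\sqrt{(2V+4b_M\mathbb E\ell)\Lambda}+3b_M\Lambda$ and use $2\sqrt{b_M\Lambda\,\mathbb E\ell}\leqslant\eta\,\mathbb E\ell+b_M\Lambda/\eta$. With probability at least $1-e^{-\Lambda}$,
$$\ell_M\leqslant2(1+\eta)\sqrt{\frac vM}+2\sigma\sqrt{\frac{2\Lambda}M}+\frac{8b\Lambda\log(eM)}{\eta M}.$$

Apply this with $M_j=\lceil(1+\eta)^jN_0\rceil$ and $e^{-\Lambda}=\delta/(j+2)^2$ for all $j\geqslant0$. The total failure probability is less than $\delta$. For $j=\lfloor\log_{1+\eta}(N/N_0)\rfloor$, we have $M_j\leqslant N<(1+\eta)M_j$. Therefore $\ell_N\leqslant\ell_{M_j}\leqslant\varepsilon_N$.

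For the last claim, suppose that the guarantee held with $\kappa<2$ in place of $2$. Choose $\eta$ and $T$ with $\kappa(1+\eta)^2<\kappa'<\kappa_T$ for some $\kappa'$. Take $f_0\equiv1$, $v=(1+\eta)D$, $\sigma^2=1+\eta$ and $b=2\max_S|\phi|$. These bounds hold under each $\mathbb P_u$ for large $N_0$. For large $D$, and then large $N_0$, the radii are at most $\kappa'\sqrt{D/N}$ on $[N_0,TN_0]$. This gives $C^\star\geqslant1-\delta$ for all large $D$, contradicting Theorem 4.2(i). $\square$

*Proof of Proposition 5.1.* Consider one coordinate. Let $I_{N-1}$ be the previous pursuit interval, and let $I'_N$ be the interval of radius $\varepsilon_N$ around the new estimate. If the pursuit step reaches the estimate, then $I_N=I'_N$. Otherwise, suppose by symmetry that the center moves right. Then $I_N$ has the same right endpoint as $I_{N-1}$, and its left endpoint lies to the left of that of $I'_N$. In both cases,
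$$I_{N-1}\cap I'_N\subseteq I_N\subseteq I_{N-1}.$$
The claim follows by induction and by taking products over the coordinates. $\square$
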